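# The Hinge Error of a Support Vector Machine Can Be Estimated, Distribution-Free, up to the Sample Size and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation on $n$ examples measures the generalization error at a training size below $n$, while the size of interest is usually $n$ or more. In the unseen species problem, such a gap can be crossed by a factor of order $\log n$. We determine how far it can be crossed for the soft-margin support vector machine. We take features in the unit ball of a Hilbert space, a fixed penalty constant and no intercept. Errors are measured by the hinge loss, and nothing else is assumed about the distribution.

The generalization error at training size $N\to\infty$ has a uniformly consistent estimator based on $n$ examples **if and only if** $\limsup N/n\le1$. In that range cross-validation with a small hold-out fraction succeeds, although the algorithm's uniform stability bound does not tend to zero. For $N\ge(1+\delta)n$, no estimator succeeds, and in the worst case no test comparing two such machines has power appreciably above its size. When $N/n$ is a large enough constant, the data may not even reveal whether the machine will be nearly perfect or essentially useless. This last statement also holds for penalized logistic regression.

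## 1 Generalization Error and the Size of the Training Set

Nadeau and Bengio (2003) set out to make inference about a learning algorithm rather than about one trained predictor. Their target is ${}_n\mu$, the loss averaged over a test example and over a training set of size $n$. Their procedures, however, concern ${}_{n_1}\mu$ for some $n_1<n$, and their simulations show that this matters: algorithms that tie at size $n/2$ can differ at size $9n/10$. A claim that one algorithm is better than another is a claim about a particular training size.

This paper asks **which training sizes $n$ examples can speak about**. We answer the question for the support vector machine (SVM), which those authors suggest as an example of an algorithm that is insensitive to its training set.

Let $(X_i,Y_i)$ be independent with common distribution $P$, where $Y_i=\pm1$ and $X_i$ lies in the unit ball of a separable Hilbert space. This covers kernels with $k(x,x)\le1$. Only $Z_i=Y_iX_i$ will matter, and we call $\langle w,z\rangle$ the *margin* of $z$. Put

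$$Q(w,z)=(1-\langle w,z\rangle)_+,\qquad R(w)=E[Q(w,Z)].$$

For a fixed $\lambda>0$, the SVM and its generalization error are

$$w_m=\arg\min_w\ \sum_{i=1}^mQ(w,Z_i)+\frac\lambda2\|w\|^2,\qquad {}_m\mu=E[R(w_m)].\tag{1}$$

Thus $1/\lambda$ is the usual cost parameter. The cross-validation estimator ${}^{n_2}_{n_1}\hat\mu_J$ averages $J$ hold-out errors $\hat\mu_j$. Each comes from a random split into $n_1$ training and $n_2$ test examples. Our main result is the following.

**Theorem 1** *Fix $\lambda>0$ and let $N=N(n)\to\infty$. There are estimators $\hat\mu$ based on $n$ examples such that*

$$\sup_P\ \mathrm{Prob}\big(|\hat\mu-{}_N\mu|>\varepsilon\big)\to0\quad\text{for every }\varepsilon>0$$

*if and only if $\limsup N/n\le1$. The supremum is over all distributions with features in the unit ball of $\ell^2$.*

We use the hinge loss for testing because the misclassification rate is out of reach already at $N=n$. To see this, let $Z=-1$ with probability $p$ and $Z=1/(2N)$ otherwise. The expected misclassification rate is close to $1-e^{-Np}$, and $N$ examples cannot reliably separate $p=1/N$ from $p=2/N$.

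Earlier work bears on the two halves of Theorem 1.

- **Up to the sample size.** The uniform stability bound for (1) is $1/\lambda$, so the concentration bounds of (Bousquet & Elisseeff, 2002) are vacuous here. The limit theorems of (Austern & Zhou, 2020; Bayle, Bayle, Janson, & Mackey, 2020) assume rates of stability. Rad, Zhou and Maleki (2020) treat leave-one-out in high dimensions under Gaussian covariates and smoothness conditions. Zhang (2003) gives distribution-free upper bounds on ${}_m\mu$, which do not estimate it.

- **Beyond the sample size.** Extrapolating learning curves is common practice (Cortes, Jackel, Solla, Vapnik, & Denker, 1994; Viering & Loog, 2021), and several theorems encourage it. The number of unseen species can be predicted up to sample sizes of order $n\log n$ (Good & Toulmin, 1956; Orlitsky, Suresh, & Wu, 2016). That problem is close to ours: with orthonormal features and $\lambda\le1$, ${}_m\mu$ is the expected missing mass. Kong and Valiant (2018) estimate the error of the best linear predictor from too few examples to learn it, under distributional assumptions, and ask about more general losses. Wei, Hu and Steinhardt (2022) predict the scaling of ridge regression using a random matrix hypothesis. Extrapolating a population ridge curve is ill-posed, but it keeps a Hölder-type modulus of continuity (arXiv:2612.50236).

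Luo and Barber (2024) prove impossibility results for black-box algorithms, which an adversary may modify. Here the algorithm is fixed, known and strongly convex, and the statistician has unlimited computing power.

Sections 2 and 3 prove the positive half of Theorem 1, and Section 4 proves the negative half. Section 5 draws consequences for tests and confidence intervals and treats large ratios $N/n$. The standard inequalities we use are in Appendix A.0.

## 2 Analysis of $R(w_m)$

We show that $R(w_m)$ varies little from one training set to another, and that its mean varies slowly with $m$. Throughout, $C$ denotes constants depending only on $\lambda$.

It helps to enlarge the problem. For $\kappa\ge0$ let

$$F_{m,\kappa}(w)=\sum_{i=1}^mQ(w,Z_i)+\kappa R(w)+\frac\lambda2\|w\|^2.$$

Call its minimizer $w_{m,\kappa}$ and its minimum $V_{m,\kappa}$, and put $\mu_{m,\kappa}=E[R(w_{m,\kappa})]$. Thus $\mu_{m,0}={}_m\mu$.

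**Lemma 1** *Let $m\ge1$ and $0\le\kappa\le m$.*

1. *$\|w_{m,\kappa}\|\le C\sqrt m$ and $\mu_{m,\kappa}\le C$.*
2. *If $m'\ge m$, $\kappa'\ge\kappa$ and $k=m'-m+\kappa'-\kappa$, then $0\le E[V_{m',\kappa'}-V_{m,\kappa}]\le Ck$ and $E\|w_{m',\kappa'}-w_{m,\kappa}\|^2\le Ck$.*
3. *$Var[V_{m,\kappa}]\le Cm^{3/2}$.*

**Proof** Let $F$ be $\lambda$-strongly convex and $D$ convex, and let $w$ and $w'$ minimize $F$ and $F+D$. Adding the two strong convexity inequalities gives

$$\lambda\|w-w'\|^2\le D(w)-D(w').\tag{2}$$

1. The norm bound follows from $V_{m,\kappa}\le F_{m,\kappa}(0)=m+\kappa$. By (2), adding one example moves the minimizer by at most $1/\lambda$. By symmetry of the examples, for all $m,\kappa\ge0$,
$$\mu_{m,\kappa}\le E[Q(w_{m+1,\kappa},Z_{m+1})]+\frac1\lambda\le\frac{m+1+\kappa}{m+1}+\frac1\lambda.$$

2. Take $D=F_{m',\kappa'}-F_{m,\kappa}\ge0$. The increase of the minimum and the left side of (2) are both at most $D(w_{m,\kappa})$, whose mean is $k\mu_{m,\kappa}$.

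3. We have $0\le V_{m,\kappa}-V_{m-1,\kappa}\le Q(w_{m-1,\kappa},Z_m)$. The last variable is at most $C\sqrt m$ and has mean at most $C$. The Efron–Stein inequality concludes. ∎

For the next two lemmas we fix $\kappa$ and drop it from the notation. Call an example *inactive* if its margin exceeds 1. Let $p(w)=\mathrm{Prob}(\langle w,Z\rangle>1)$, and let $I_m$ be the number of training examples that are inactive under $w_m$. Write $(m)_r=m(m-1)\cdots(m-r+1)$.

**Lemma 2** *For $1\le r\le m$ and measurable $\psi\ge0$,*

$$E[\psi(w_m,I_m)\,(I_m)_r]=(m)_r\,E[\psi(w_{m-r},I_{m-r}+r)\,p(w_{m-r})^r].$$

**Proof** The loss of an inactive example vanishes near the current $w$, and a local minimizer of a convex function is global. Hence the last $r$ examples are all inactive under $w_m$ if and only if they are all inactive under $w_{m-r}$. In that case $w_m=w_{m-r}$. Sum over ordered $r$-tuples of examples and use symmetry. ∎

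Let $h(w)=E[(\langle w,Z\rangle-1)_+]$ and $h_m=E[h(w_m)]$. The same observation, with $r=1$, gives $E[(\langle w_m,Z_m\rangle-1)_+]=h_{m-1}$. Apply the identity $(1-x)_+=1-x+(x-1)_+$ to the test loss and to the training loss, and subtract. With $\xi_m=\sum_{i\le m}(Z_i-EZ)$, we get

$$\mu_m=G_m+h_m-h_{m-1},\qquad G_m=\frac1mE\Big[\sum_{i=1}^mQ(w_m,Z_i)+\langle w_m,\xi_m\rangle\Big].\tag{3}$$

So, apart from the increment of $h_m$, the optimism of the training error is a *linear* function of $w_m$. That increment is negligible.

**Lemma 3** *If $0\le\kappa\le m$, then $|h_m-h_{m-1}|\le Cm^{-1/21}$.*

**Proof** See Appendix A.1.

**Proposition 1**

1. *If $m\le m'\le2m$, $0\le\kappa\le m$ and $k=m'-m+\kappa$, then $|\mu_{m',\kappa}-{}_m\mu|\le C(\sqrt{k/m}+m^{-1/21})$.*
2. *The SVM (1) satisfies $E|R(w_m)-{}_m\mu|\le Cm^{-1/21}$.*

**Proof**

1. Write $w=w_{m,0}$ and $w'=w_{m',\kappa}$. By definition,
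$$m'G_{m',\kappa}=E\Big[V_{m',\kappa}-\kappa R(w')-\frac\lambda2\|w'\|^2+\langle w',\xi_{m'}\rangle\Big].$$
Compare this with $mG_{m,0}$ term by term, using Lemma 1. The first two terms change by at most $Ck$, and the third by at most $C\sqrt{km}$. Since $E\langle w,\xi_{m'}-\xi_m\rangle=0$ and $E\|\xi_{m'}\|^2\le m'$, the last changes by $|E\langle w'-w,\xi_{m'}\rangle|\le C\sqrt{km}$. The $G$'s are bounded, so $|G_{m',\kappa}-G_{m,0}|\le C\sqrt{k/m}$. Now use (3) and Lemma 3.

2. Let $\kappa=m^{5/6}$ and $A=(V_{m,\kappa}-V_{m,0})/\kappa$. Evaluating each objective at the minimizer of the other gives $R(w_{m,\kappa})\le A\le R(w_{m,0})$. Therefore
$$E|R(w_{m,0})-{}_m\mu|=2E[({}_m\mu-R(w_{m,0}))_+]\le2|{}_m\mu-\mu_{m,\kappa}|+2\sqrt{Var[A]}.$$
Part 1 bounds the first term. By Lemma 1, the second is at most $Cm^{3/4}/\kappa=Cm^{-1/12}$. ∎

The device in part 2, which obtains a quantity as the slope of a concentrated optimal value, is standard in statistical mechanics.

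## 3 Estimation of ${}_N\mu$ up to the Sample Size

**Theorem 2** *For every $P$, every $J$ and every $N\ge n_1$,*

$$E\big|{}^{n_2}_{n_1}\hat\mu_J-{}_N\mu\big|\le C\left(n_1^{-1/21}+\frac{n_1^{1/4}}{\sqrt{n_2}}+\sqrt{\frac{N-n_1}{n_1}}\right).$$

**Proof** By the triangle inequality we may take $J=1$. A test loss is at most $C\sqrt{n_1}$ and has mean at most $C$. Conditioning on the training set therefore gives $E[(\hat\mu_1-R(w_{n_1}))^2]\le C\sqrt{n_1}/n_2$. If $N\le2n_1$, Proposition 1 supplies the other two terms. If $N>2n_1$, the claim holds because the left side is at most $C$. ∎

The three terms account for the training set, the test set and the change of training size.

Suppose that $N\to\infty$ and $\limsup N/n\le1$. Use $n'=\min(n,N)$ examples, with $n_2=\lceil n'^{3/4}\rceil$ and $n_1=n'-n_2$. All three terms tend to zero, which proves the "if" part of Theorem 1.

## 4 Estimation of ${}_N\mu$ beyond the Sample Size

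The "only if" part follows from the next result.

**Theorem 3** *For all $\lambda,\delta>0$ there is $\varepsilon>0$ with the following property. For every large $N$ there are finite families $\mathcal P_0,\mathcal P_1$ of distributions, with features in the unit ball of $\mathbb R^N$, such that:*

1. *All members of $\mathcal P_\sigma$ have the same learning curve $m\mapsto{}_m\mu^{(\sigma)}$, and ${}_N\mu^{(1)}-{}_N\mu^{(0)}\ge\varepsilon$.*
2. *Draw $P$ uniformly from $\mathcal P_\sigma$, and then draw $n\le N/(1+\delta)$ examples from $P$. The laws of the data for $\sigma=0$ and $\sigma=1$ are within $1/N$ in total variation.*

Indeed, an estimator accurate to $\varepsilon/3$ would recover $\sigma$, contrary to item 2.

The plan is to hide the bit $\sigma$ among rare examples and to make the SVM decode it. Two requirements compete. The rare examples must carry a constant share of the probability, so that they can move the hinge error by a constant. Yet a sample that contains a constant fraction of them must reveal nothing.

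### 4.1 Hiding one bit

We apply secret sharing (Shamir, 1979) recursively. Recursive sharing has been used in the study of reconstruction on trees (Mossel & Peres, 2003; Koehler & Mossel, 2022). Our alphabets grow with the level, which keeps a constant distance between the two secrets at every depth.

Put $u_-=1-e^{-(1+\delta/2)/(1+\delta)}$ and $u_+=1-e^{-1}$. Since $u_-<u_+$, we can fix integers $2\le t\le k$ with

$$\mathrm{Prob}(\mathrm{Bin}(k,u_-)\ge t)\le2^{-10},\qquad \mathrm{Prob}(\mathrm{Bin}(k,u_+)\ge t)\ge0.9.\tag{4}$$

Let $q_j=2^{j+3}$, so that $\sum_{j\ge0}1/q_j=1/4$. A node of level $j$ carries a symbol from the field $\mathbb F_j$ with $q_j$ elements. A leaf carries a symbol from a fixed finite field $\mathbb F$ of characteristic two with more than $\max(k,8)$ elements. A *sharing* of a symbol $a$ assigns symbols to the children of a node, as follows.

- **Level 0.** The node has $k$ children, which are leaves. Fix distinct nonzero $x_1,\dots,x_k\in\mathbb F$ and an additive injection $\iota:\mathbb F_0\to\mathbb F$. A sharing of $a$ lists the values at $x_1,\dots,x_k$ of a polynomial of degree less than $t$ with constant term $\iota(a)$.
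- **Level $j\ge1$.** The node has $q_j$ children of level $j-1$, indexed by $x\in\mathbb F_j$. Fix an additive surjection $\pi_j:\mathbb F_j\to\mathbb F_{j-1}$. A sharing of $a$ is $(\pi_j(xa)+r)_{x\in\mathbb F_j}$ for some $r\in\mathbb F_{j-1}$.

Three properties follow directly.

- **(S1)** The sum of a sharing of $a$ and a sharing of $a'$ is a sharing of $a+a'$.
- **(S2)** In a uniformly random sharing of $a$, any $t-1$ entries at level 0, or any one entry at a higher level, are uniformly distributed.
- **(S3)** A sharing of $a\ne0$ has at most $t-1$ zeros at level 0. At level $j\ge1$, exactly a fraction $1/q_{j-1}$ of its entries are zero.

A node of level $j$ has $W_j=kq_1\cdots q_j$ leaves below it. We use a forest of $M$ trees with roots at level $\ell=\lceil\log_2(2\log_2N)\rceil$, where $M$ is chosen in Section 4.2. It has $T=MW_\ell$ leaves. Note that $q_\ell$ and $W_\ell$ are $N^{o(1)}$.

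A *labeling* $c=(c_v)$ with secret $\sigma\in\{0,1\}$ gives every root the symbol $\sigma$, and gives the children of every internal node $v$ a sharing of $c_v$. A uniform labeling is obtained by choosing these sharings independently and uniformly, from the top down.

**Lemma 4** *Reveal the symbol of each leaf of a uniform labeling independently, with probability at most $u_-$. The laws of what is revealed under $\sigma=0$ and $\sigma=1$ are within $M/N^2$ in total variation.*

**Proof** Call a node of level 0 *exposed* if at least $t$ of its leaves are revealed. Call a higher node exposed if at least two of its children are exposed.

Condition on the set of revealed leaves. We claim that if $v$ is not exposed, the law of the symbols revealed below $v$ does not depend on $c_v$. At level 0 this is (S2). At a higher level, the subtrees are independent given the children's symbols. By induction, the symbols of the unexposed children do not matter. There is at most one other child, and its symbol is uniform by (S2). This proves the claim.

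Let $e_j$ be the largest probability that a node of level $j$ is exposed. Then $e_j\le q_j^2e_{j-1}^2/2$, that is,

$$8q_j^2e_j\le(8q_{j-1}^2e_{j-1})^2.$$

By (4), $8q_0^2e_0\le1/2$. Hence $e_\ell\le2^{-2^\ell}\le N^{-2}$. A union bound over the roots concludes. ∎

Now let $\mathcal S$ be a set of leaves, with indicators $\chi_u$ and density $\bar\chi=|\mathcal S|/T$. For a leaf $u$ and an internal node $v$, define

$$A_u(a)=\chi_u\,\mathbf 1[a=0],\qquad A_v(a)=\max_{(a_u)\text{ sharing of }a}\ \operatorname{avg}_{u\text{ child of }v}A_u(a_u).\tag{5}$$

This is the best agreement on $\mathcal S$ with the all-zero labeling that can be reached from symbol $a$ at $v$. Let $\bar A(a)$ be the average of $A_v(a)$ over the roots, and put $b=1/(16k)$.

**Lemma 5** *We have $\bar A(0)=\bar\chi$. If at least three quarters of the nodes of level 0 have $t$ or more leaves in $\mathcal S$, then $\bar A(1)\le\bar\chi-8b$.*

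**Proof** By induction, $A_v(0)$ is the density of $\mathcal S$ below $v$, and $A_v(a)\le A_v(0)$ for all $a$. Put

$$D_v=\min\Big\{1,\ k\big(A_v(0)-\max_{a\ne0}A_v(a)\big)\Big\}.$$

By (S3), $D_v=1$ at every node of level 0 with $t$ or more leaves in $\mathcal S$. At level $j\ge1$, every sharing $(a_u)$ of a nonzero symbol satisfies

$$k\operatorname{avg}_u\big(A_u(0)-A_u(a_u)\big)\ge\operatorname{avg}_uD_u\mathbf 1[a_u\ne0]\ge\operatorname{avg}_uD_u-\frac1{q_{j-1}}.$$

Thus $D_v\ge\operatorname{avg}_uD_u-1/q_{j-1}$. Averaging level by level, the mean of $D_v$ over the roots is at least $3/4-1/4=1/2$. Finally $1/(2k)=8b$. ∎

### 4.2 The distributions

We write the recursion (5) as linear inequalities and let ordinary training examples enforce them. Up to lower-order factors, an inequality that controls $W$ leaves will need only $\sqrt W$ examples. Consequently all the levels together cost a constant number of examples per leaf.

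**Scales.** Put

$$\gamma=b^2/100,\qquad H=\min\{1,1/(2\lambda)\},\qquad U=\lambda H^2\le H/2.$$

For a node $v$ of level $j$, let $W_v=W_j$ and $\gamma_v=\gamma/q_j^2$. For a leaf, let $W_v=\gamma_v=1$. For an extra index $*$, let $W_*=T$ and $\gamma_*=\gamma/q_\ell^2$. In every case put

$$s_v=\sqrt{\gamma_vW_v},\qquad K_v=\sqrt{W_v/\gamma_v},\qquad\text{so that}\quad s_vK_v=W_v.$$

We write $K_j$ for the value of $K_v$ at level $j$.

**Coordinates.** The vector $w$ has one coordinate for each pair of a node or leaf $v$ and a symbol $a$. We write it as $Hs_vf_v(a)$. It has two more coordinates, written $Hs_*\beta$ and $Hs_*\omega$. Let $\bar f(a)$ be the average of $f_v(a)$ over the roots.

**Forms.** Given a labeling $c$, consider the following linear forms in $w$.

- *Leaf forms:* $\omega-f_u(c_u)$, for each leaf $u$.
- *Node forms:* $\operatorname{avg}_uf_u(a_u)-f_v(a)$, for each internal node $v$, symbol $a$ and sharing $(a_u)$ of $a$.
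- *Root forms:* $g^0=\bar f(0)-\theta\omega-\beta$ and $g^1=\bar f(1)-\theta\omega+\beta$, where $\theta=u_+-3b$.
- *Box forms:* $\beta-b\omega$ and $-\beta-b\omega$.

Only the leaf forms depend on $c$.

**Size of the forest.** A node of level $j$ has $\Phi_j$ node forms, with $\Phi_0=8|\mathbb F|^{t-1}$ and $\Phi_j=q_jq_{j-1}$ for $j\ge1$. Since $W_j\ge2^{j^2/2}$, the number

$$\Lambda=1+32\sum_{j\ge0}\frac{\Phi_jK_j}{W_j}=1+32\sum_{j\ge0}\frac{\Phi_jq_j}{\sqrt{\gamma W_j}}$$

is finite and depends only on $\delta$. Take $M=\lfloor N/(12000\Lambda W_\ell)\rfloor$. For large $N$,

$$\frac N{24000\Lambda}\le T\le\frac N{12000\Lambda}.\tag{6}$$

The dimension is at most $2\Lambda T+2\le N$. Finally put $\nu=U\gamma T/(2N)$, which is bounded away from zero.

The distribution $P_c$ of $Z$ is given in Table 1, where each atom is specified by its margin. To obtain a labeled example, take a fair sign $Y$ and set $X=YZ$.

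| Atom | Margin $\langle w,z\rangle$ | Probability |
|---|---|---|
| each leaf form $g$ | $\omega-Hg/2$ | $1/N$ |
| each node form $g$ at $v$ | $\omega-Hs_vg/2$ | $32K_v/N$ |
| each root form $g$ | $\omega-Hs_*g/2$ | $32K_*/N$ |
| each box form $g$ | $\omega-Hs_*g/2$ | $320K_*/N$ |
| positive anchor | $\omega$ | $1/2$ |
| negative anchor | $-\omega$ | $1/4$ |
| probe | $\nu\beta$ | $1/8$ |
| null | $0$ | the remainder |

Table 1: The distribution $P_c$. The family $\mathcal P_\sigma$ consists of the $P_c$ for which $c$ has secret $\sigma$.

The leaf and node atoms have total probability at most $\Lambda T/N\le1/12000$. The root and box atoms have total probability $o(1)$. So the remainder is positive.

All atoms lie in the unit ball for large $N$. Indeed, for a node form $g$ at $v$ with children $u$, the functional $Hs_vg$ has squared norm $1+\gamma_v/\gamma_u\le2$. For the other forms, the corresponding squared norm is at most 3. The functionals $\omega$ and $\beta$ have norm $1/(Hs_*)=o(1)$.

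**Symmetry.** Let $P^{(\sigma)}$ be the distribution for the all-zero labeling, with the probe multiplied by $(-1)^\sigma$. If $c$ has secret $\sigma$, consider the orthogonal change of coordinates

$$f_v(a)\mapsto f_v(a+c_v),\qquad\beta\mapsto(-1)^\sigma\beta.$$

By (S1), it permutes the node forms at each node. It also permutes the root forms and the box forms, and it turns $P_c$ into $P^{(\sigma)}$. The SVM is orthogonally equivariant, so every member of $\mathcal P_\sigma$ has the learning curve of $P^{(\sigma)}$.

### 4.3 What the SVM does with $N$ examples

Couple samples of size $N$ from $P^{(0)}$ and $P^{(1)}$ so that they differ only in the sign of the probe. Let $\mathcal S$ be the set of leaves whose atom occurs. Let $g_v$ be the node form at $v$ for the all-zero sharing of 0, and call $v$ *weak* if the atom of $g_v$ occurs fewer than $K_v$ times.

**Lemma 6** *With probability $1-o(1/N)$, the following all hold.*

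1. *$|\bar\chi-u_+|\le b$, and the hypothesis of Lemma 5 is met.*
2. *$\sum_{v\ \mathrm{weak}}K_v^2\le T$.*
3. *Each root or box atom occurs between half and twice its expected number of times. Each anchor count is within $N/100$ of its mean. There are at most $N/100$ leaf and node examples.*

**Proof** See Appendix A.2.

**Proposition 2** *For large $N$, on the event of Lemma 6, the SVM has $\omega=1$ and $\beta=b$, whichever sign the probe has.*

**Proof** *Step 1: $\omega=1$.* Hold the other coordinates fixed. The total loss of the anchors has slope at least $0.24N$ for $\omega>1$ and at most $-0.23N$ for $\omega<1$.

There are at most $1408K_*$ root and box examples. By (6), the slope of all other losses is therefore bounded in absolute value by

$$N/100+1408K_*(1+s_*/2)=N/100+704T+o(N)\le0.08N.$$

The penalty has positive slope for $\omega>1$ and slope at most $T$ for $\omega<1$. So the minimum is at $\omega=1$.

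From now on $\omega=1$, and we divide the objective by $U$. The penalty on $f_v(a)$ becomes $s_v^2f_v(a)^2/2$. An example for a form $g$ of scale $s$ contributes

$$\frac H{2U}\,s\,g_+\ \ge\ s\,g_+.$$

Let $\Psi(\beta)$ be the minimum over $f$ of the penalty on $(f,\beta)$ plus the losses of the leaf, node and root examples. The function $\Psi$ is convex.

*Step 2: an upper bound at $\beta=4b$.* Take $f=A$, as in (5). The leaf forms that occur vanish, and all node forms are nonpositive. By Lemma 5, both root forms are at most $\bar\chi-u_+-b\le0$. Only the penalty remains. Since $0\le A\le1$,

$$\Psi(4b)\le\frac{T\bar\chi}2+\frac T2\sum_{j\ge0}q_j\frac\gamma{q_j^2}+8b^2\gamma T\le\frac{T\bar\chi}2+\gamma T.\tag{7}$$

*Step 3: a lower bound at $\beta=b$.* Let $f$ attain $\Psi(b)$, and put $\mathcal E=\Psi(b)-T\bar\chi/2$. Define a vector $x$ by $x_u=f_u(0)-\chi_u$ at the leaves and $x_v=s_vf_v(0)$ at the internal nodes. At a leaf,

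$$\tfrac12f_u(0)^2+\chi_u(1-f_u(0))_+\ge\tfrac12\chi_u+\tfrac12x_u^2.$$

Using $s_vK_v=W_v$ and discarding nonnegative terms, we get

$$\mathcal E\ge\tfrac12\|x\|^2+\sum_{v\ \mathrm{not\ weak}}W_v(g_v)_++T(g^0)_+.\tag{8}$$

Now $W_vg_v=\sum_{u\text{ child of }v}W_uf_u(0)-W_vf_v(0)$. The sum over all internal nodes telescopes:

$$\sum_vW_vg_v+Tg^0=\sum_{\text{leaves }u}f_u(0)-T(\theta+b)\ge Tb-\sqrt T\,\|x\|.\tag{9}$$

Here we used $\bar\chi-\theta-b\ge b$ and the Cauchy–Schwarz inequality.

It remains to control the weak nodes. For every internal $v$,

$$W_vg_v\le W_v+\sum_{u\text{ child of }v}K_ux_u-K_vx_v,\qquad\sum_{u\text{ child of }v}K_u^2\le K_v^2,\qquad W_v\le\gamma K_v^2.$$

By Cauchy–Schwarz and item 2 of Lemma 6, the weak nodes contribute at most $\gamma T+2\sqrt T\|x\|$ to the left side of (9). Combining this with (8),

$$Tb\le\mathcal E+\gamma T+3\sqrt{2T\mathcal E}.$$

If $\mathcal E\le2\gamma T$, the right side is at most $T(0.03b^2+0.6b)<Tb$, a contradiction. So $\mathcal E>2\gamma T$, and (7) gives $\Psi(b)-\Psi(4b)\ge\gamma T$. Since $\Psi$ is convex and $3b<1$, its slope is at most $-\gamma T$ on $(-\infty,b)$.

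*Step 4: $\beta=b$.* The slope of the probe losses is at most $N\nu/U=\gamma T/2$ in absolute value.

For $\beta<b$, the box losses are non-increasing. The objective, minimized over $f$, is therefore strictly decreasing there.

For $\beta>b$ and fixed $f$, the only decreasing terms come from the probe and from the at most $64K_*$ copies of $g^0$. There are at least $160K_*$ copies of the form $\beta-b$. The slope is thus at least $96K_*s_*-\gamma T/2>0$. ∎

**Proof of Theorem 3** Once $\omega$ and $\beta$ are fixed, the probe plays no part in determining $f$. So, on the event of Lemma 6, the two coupled samples give the same $w$.

The risks of this $w$ under $P^{(1)}$ and $P^{(0)}$ differ only through the probe, by

$$\tfrac18\big[(1+\nu b)-(1-\nu b)\big]=\nu b/4.$$

Risks are at most $C\sqrt N$, so the complementary event contributes $o(1)$. This proves item 1.

For item 2, draw a Poisson number of examples with mean $N(1+\delta/2)/(1+\delta)$. With probability $1-o(1/N)$ there are at least $n$ of them, and we keep the first $n$. In the Poisson sample, the counts of the atoms are independent and their law does not depend on $c$. The sample depends on $c$ only through the symbols of the leaves that occur, and each leaf occurs with probability $u_-$. By Lemma 4, the total variation distance is at most $M/N^2+o(1/N)\le1/N$. ∎

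## 5 Inference about ${}_N\mu$

Let $n\le N/(1+\delta)$ with $N$ large, and let $\varepsilon$ be as in Theorem 3. We consider three kinds of procedures.

1. **Confidence intervals.** Suppose an interval has coverage at least $1-\alpha$ on $\mathcal P_0\cup\mathcal P_1$. Under the mixture over $\mathcal P_0$, it contains both values of ${}_N\mu$ with probability at least $1-2\alpha-1/N$. Its length is then at least $\varepsilon$.

2. **Tests comparing two algorithms.** Let A be the SVM above. Let B be the SVM whose feature map negates $X$ when $X$ is plus or minus the probe, and leaves other inputs unchanged. Under $\mathcal P_\sigma$, B has error ${}_N\mu^{(1-\sigma)}$. The difference ${}_N\mu_{A-B}$ is thus at most $-\varepsilon$ on $\mathcal P_0$ and at least $\varepsilon$ on $\mathcal P_1$. Any test of $H_0:{}_N\mu_{A-B}\le0$ with size $\alpha$ has power at most $\alpha+1/N$ at some member of $\mathcal P_1$.

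3. **Fitting the learning curve.** The error ${}_m\mu$ is the mean of a function of $m+1$ examples. For $m<n$ this function is bounded by $C\sqrt N$, so the two curves agree to within $C/\sqrt N$ at all such $m$. Yet they differ by $\varepsilon$ at $N$. Extrapolation of SVM learning curves therefore has no uniform modulus of continuity, even from $0.99N$ to $N$.

The constant $\varepsilon$ in Theorem 3 is very small. For a large constant ratio $N/n$, the uncertainty covers almost the whole range between a perfect predictor and the zero predictor.

To state this, let $\varphi$ be the hinge loss or the logistic loss $\log(1+e^{-x})$, and use $Q(w,z)=\varphi(\langle w,z\rangle)$ for both training and testing. The zero predictor has risk $\varphi(0)$.

**Theorem 4** *For all $\lambda,\varepsilon>0$ there is $\tau$ with the following property. For every large $n$ there are finite families $\mathcal P_0,\mathcal P_1$, with features in the unit ball of $\mathbb R^{2n}$, such that:*

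1. *The laws of $n$ examples under the two uniform mixtures are within $1/n$ in total variation.*
2. *On $\mathcal P_0$, every $w$ has $R(w)\ge\varphi(0)-\varepsilon$. In particular ${}_N\mu\ge\varphi(0)-\varepsilon$ for all $N$.*
3. *On $\mathcal P_1$, some $w$ with $\|w\|^2\le\tau n$ has $R(w)\le\varepsilon$, and ${}_N\mu\le\varepsilon$ for all $N\ge\tau n$.*

**Proof** Both losses are non-increasing and 1-Lipschitz, and they satisfy $(-x)_+\le\varphi(x)\le e^{-x}$. Fix $\eta\in(0,1)$.

Build the forest of Section 4 with $\delta=1$, with $2n$ in place of $N$, and with $H=1$. Keep the leaf and node forms, and use the single root form $g^*=\bar f(0)-(1-8b)\omega$. The atoms are now as follows.

- A form $g$ with index $v$ (a leaf, a node or $*$) has margin $-s_vg/2$ and probability $\eta K_v/(2n)$. These probabilities add up to less than $\eta$.
- The probe has margin $\nu\omega$, where now $\nu=2\eta bT/n$, and probability $1-\eta$.
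- The null atom has the remaining probability.

Norms are bounded as before. Leaves occur less often than before, so item 1 follows as in Theorem 3.

Suppose the secret is 0. Choose at each node the form given by the labeling $c$. Weight these forms by $W_v$, the leaf forms by 1, and $g^*$ by $T$. Their sum telescopes to $8bT\omega$. Their atoms therefore contribute at least $\frac\eta{4n}(8bT\omega)_+=\nu\omega_+$ to the risk. For every $w$,

$$R(w)\ge(1-\eta)\varphi(\nu\omega)+\nu\omega_+\ge(1-\eta)\varphi(0).$$

Suppose the secret is 1. Define $A$ by (5), with $\mathcal S$ the set of all leaves. Take $\beta=0$, $\omega=\nu^{-1}\log(1/\eta)$ and $f_v(a)=\omega A_v(a+c_v)$. By (S1) and Lemma 5, every form is nonpositive. Hence $R(w)\le2\eta$. By (6), $\|w\|^2\le2T\omega^2$ is at most $n$ times a constant depending only on $\eta$.

The leave-one-out bound of Appendix A.3 now gives

$${}_N\mu\le\Big(1+\frac2\lambda\Big)\Big(2\eta+\frac{\lambda\|w\|^2}{2N}\Big).$$

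Choose $\eta$ small and then $\tau$ large. ∎

At fixed accuracy, $O(B^2)$ examples suffice to learn a predictor that is nearly optimal among those of norm at most $B$ (Bartlett & Mendelson, 2002). By Theorem 4, $\Omega(B^2)$ examples are needed merely to estimate that optimal risk to any fixed accuracy below $\varphi(0)/2$. For these two losses, the savings found by Kong and Valiant (2018) have no distribution-free counterpart, not even a logarithmic one.

## 6 Conclusion

For the SVM with a fixed penalty constant and hinge test loss, we have found exactly which training sizes admit uniformly consistent, distribution-free estimation. Up to $(1+o(1))n$, the variability due to the training set vanishes uniformly and cross-validation is enough. At $(1+\delta)n$, the data may carry no information about a constant change in the error. Thus convexity, a norm penalty and insensitivity to the training set do not make a learning curve predictable. Any guarantee for forecasting this curve must rest on further assumptions about the distribution or the kernel.

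The hard distributions are artificial, and they use the linear kernel in a dimension proportional to the sample size. We make no lower-bound claim for a particular kernel such as the Gaussian one. We have not optimized the exponent in Theorem 2. For logistic regression we have excluded large constant multiples of $n$, and the exact threshold is left open.

## Appendix

### A.0 Some probabilistic prerequisites

Let $V$ be a function of $m$ independent variables. We use three facts (Boucheron, Lugosi, & Massart, 2013).

- **Efron–Stein.** If $V^{(i)}$ does not depend on the $i$th variable, then $Var[V]\le\sum_iE[(V-V^{(i)})^2]$.
- **Bounded differences.** If changing one variable changes $V$ by at most $a$, then $\mathrm{Prob}(|V-EV|\ge x)\le2e^{-2x^2/(ma^2)}$.
- **Chernoff.** A binomial variable with mean $x$ is below $x/2$ with probability at most $e^{-x/8}$, and above $2x$ with probability at most $e^{-x/3}$.

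### A.1 Proof of Lemma 3

We may assume that $m$ is large. We first bound the second difference of $h_m$. Write $p=p(w_m)$, $I=I_m$ and $\zeta=I/(mp)$, and let $\mathcal B$ be the event $p\ge m^{-2/3}$.

Since $h(w)\le p(w)\|w\|$, discarding the $w$'s with $p(w)<m^{-2/3}$ changes each of $h_m$, $h_{m-1}$ and $h_{m-2}$ by at most $Cm^{-1/6}$. On the remaining $w$'s, apply Lemma 2 with $\psi=h/p^r$ for $r=1,2$. This gives

$$h_m-2h_{m-1}+h_{m-2}=E\Big[h(w_m)\Big(1-2\zeta+\frac{I(I-1)}{m(m-1)p^2}\Big);\mathcal B\Big]+O(m^{-1/6}).$$

The inner bracket differs from $(1-\zeta)^2$ by at most $\zeta/((m-1)p)$. Also $E[\zeta;\mathcal B]\le1$ by Lemma 2. Hence

$$|h_m-2h_{m-1}+h_{m-2}|\le C\sqrt m\,E[p(1-\zeta)^2;\mathcal B]+Cm^{-1/6}.\tag{10}$$

To show that $\zeta$ is close to 1, we compare different sample sizes, an idea we take from the theory of compression schemes (Campi & Garatti, 2023). Let $r=\lceil m^{1/3}\rceil$. Apply Lemma 2 at size $m$ with $\psi=p^{-r}\mathbf 1[p>0]$, and at size $m+r$ with $\psi(w,i)=\mathbf 1[i\ge r]/(i)_r$. We obtain

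$$E\Big[\Big(\frac{(I-r)_+}{mp}\Big)^r;\,p>0\Big]\le1,\qquad E\Big[\Big(\frac{mp}{I+r}\Big)^r\Big]\le1.$$

By Markov's inequality, both ratios are at most $m^{2/r}$ outside an event of probability $2m^{-2}$. In that case $|\zeta-1|\le r/(mp)+C(\log m)/r$. On $\mathcal B$ this yields

$$p(1-\zeta)^2\le Cm^{-2/3}\log^2m.$$

On the exceptional part of $\mathcal B$ we use $p(1-\zeta)^2\le1/p\le m^{2/3}$. So the right side of (10) is at most $Cm^{-1/6}\log^2m\le Cm^{-1/7}$.

The same bound holds at every size above $m$. Summing it, for any integer $L\ge1$,

$$|h_{m+L}-h_m-L(h_m-h_{m-1})|\le CL^2m^{-1/7}.$$

Since $h$ is 1-Lipschitz, Lemma 1 gives $|h_{m+L}-h_m|\le C\sqrt L$. Therefore

$$|h_m-h_{m-1}|\le C(L^{-1/2}+Lm^{-1/7}).$$

Take $L=\lceil m^{2/21}\rceil$. ∎

### A.2 Proof of Lemma 6

The counts of the $k$ leaves of a node of level 0 converge jointly to independent Poisson variables with mean 1. So $E\bar\chi\to u_+$. By (4), the expected fraction of nodes of level 0 with $t$ or more leaves in $\mathcal S$ is at least $0.9-o(1)$.

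By the Chernoff bound, a node of level $j$ is weak with probability at most $e^{-4K_j}$. Since $K_j\ge q_j$,

$$E\Big[\frac1T\sum_{v\ \mathrm{weak}}K_v^2\Big]\le\sum_{j\ge0}\frac{K_j^2e^{-4K_j}}{W_j}\le\sum_{j\ge0}\frac1{K_j}\le\frac14.$$

Changing one example changes each of these three normalized quantities by at most $N^{-1+o(1)}$. The bounded differences inequality gives items 1 and 2. It also gives the claims of item 3 about the anchors and about the leaf and node examples. The root and box counts have means of order at least $\sqrt N$, so the Chernoff bound applies to them. ∎

### A.3 A leave-one-out bound

The following argument is of the kind found in (Zhang, 2003). Train on $N+1$ examples, and let $\hat w$ be the minimizer and $V$ the minimum. Then $\lambda\hat w=\sum_ia_iZ_i$, where $-a_i$ is a subgradient of $\varphi$ at $\langle\hat w,Z_i\rangle$.

The objective without example $i$ has the subgradient $a_iZ_i$ at $\hat w$. By strong convexity, its minimizer is within $a_i/\lambda$ of $\hat w$. The sum of the leave-one-out losses is therefore at most $V+\sum_ia_i/\lambda$.

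For the logistic loss, $a_i\le Q(\hat w,Z_i)$. For the hinge loss, $\sum_ia_i=\sum_iQ(\hat w,Z_i)+\lambda\|\hat w\|^2$. In both cases $\sum_ia_i\le2V$. Taking expectations, for any fixed $w$,

$${}_N\mu\le\Big(1+\frac2\lambda\Big)\frac{E[V]}{N+1}\le\Big(1+\frac2\lambda\Big)\Big(R(w)+\frac{\lambda\|w\|^2}{2(N+1)}\Big).$$
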